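# A short proof of the critical risk law for thermal Gaussian energies with known background

Claude

*Autonomous unpublished manuscript*

## Abstract

Schubr determined the limiting minimax relative risk for estimating high-degree polynomial energies of a thermal Gaussian source, when the source lies above a known positive floor and is seen through known attenuation and background. For the worst polynomial, and for both collective and heterodyne measurement, the limit is $1-e^{-\lambda}$ at the appropriate resource scale. We give a short elementary proof of this theorem in full, including its collapse and consistency statements and arbitrary sequences of known parameters and finite dimensions. The upper bound multiplies covariance estimates from disjoint batches and controls the second moment by the norm of one $d^2\times d^2$ matrix. The lower bound expands one square at each point of a finite chain and telescopes. Both bounds hold at finite degree, and together they also give a uniform $O(n^{-1/2})$ error in the degree $n$.

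**Keywords.** Thermal Gaussian states; minimax risk; sample splitting; chi-square divergence; heterodyne measurement.

**MSC 2020.** 62C20, 62F12, 81P50.

## 1 Introduction

A source energy of degree $n$ is a polynomial of degree $n$ in the source covariance. A relative error of order $1/n$ in the covariance can therefore change it by a constant factor, which suggests a cost of order $n^2$ copies. The principal theorem of Schubr [10, Theorem 2.2] gives the exact risk at this scale.

One observes $N$ copies of a thermal state with occupation covariance
$$B=\eta A+B_0,\qquad A\succeq aI_d,$$
where only $A$ is unknown and $a>0$. Collective measurement and heterodyne each have an explicit cost coefficient $\Gamma$. If $n\to\infty$ and $\Gamma n^2/N\to\lambda$, the worst-polynomial minimax relative risk tends to $1-e^{-\lambda}$.

We prove this in two steps.

- **Upper bound.** The energy has the form $v^*A^{\otimes n}v$. We estimate each of its $n$ factors from a separate batch of $m=\lfloor N/n\rfloor$ copies. The second moment is a quadratic form in a tensor power $K^{\otimes n}$, and a degree-one calculation gives $\|K\|\le1+\Gamma/m$.
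- **Lower bound.** Along a chain of equally spaced source occupations, the risk at each point is at least a constant plus twice the next increment of the relative mean. The relative means are bounded, so their increments average out.

**Earlier methods and what changes.** The only earlier proof we know is that of [10]. Its upper bound applies an inverse heat operator to a spherical average and computes the variance by Gaussian contractions of every order. Its lower bound uses a shrinking prior and uniform Laplace asymptotics for three posterior integrals, with separate two-point arguments for collapse and consistency. None of these steps is needed here. We do keep from [10] the degree-one background subtraction, the final shrinkage, and the choice of a least favourable mode with its reduction to photon counts (see also [7] for such reductions). That paper also finds exact minimum unbiased variances and finite-degree order bounds. We neither use nor reprove those separate results.

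Our tools are classical. Evaluating a multilinear form at independent unbiased estimates underlies U-statistics [5] and sample-split functional estimators [6]; quantum versions appear in [2, 11]. Writing the second moment of a matrix estimate with the swap operator is familiar from tomography, for example [9]. Lemma 4.1 is a relative-loss variant of the Hammersley–Chapman–Robbins inequality [1, 3], combined with the bounded-bias argument of Hodges and Lehmann [4]. Iteration of chi-square bounds was studied by Low [8]. The contribution here is to arrange these tools so that the two bounds meet.

Section 2 gives the statements. Sections 3 and 4 prove the two finite bounds, and Section 5 passes to the limit. Section 6, which the main proof does not need, adds a uniform rate and two checks.

## 2 Experiment and main conclusions

Write $Z\sim\mathrm{CN}(0,A)$ for a proper complex Gaussian vector in $\mathbb C^d$ with $\mathbb EZZ^*=A\succ0$. The thermal state $\rho_A$ is the mixture $\mathbb E|Z\rangle\langle Z|$ of coherent states. A nonzero homogeneous polynomial $f(z)=\sum_{\mathbf i\in[d]^n}f_{\mathbf i}z_{i_1}\cdots z_{i_n}$, written with symmetric coefficients, has energy $F_f(A)=\mathbb E|f(Z)|^2>0$.

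Let $a>0$, $0<\eta\le1$, $B_0\succeq0$ and $f$ be known. We observe $\rho_B^{\otimes N}$ with $B=\eta A+B_0$, where $A$ need not commute with $B_0$. For $\nu\in\{Q,H\}$ define
$$R_\nu=\sup_{f\ne0}\ \inf_{Y}\ \sup_{A\succeq aI_d}\mathbb E_A\Big(\frac{Y}{F_f(A)}-1\Big)^2 .$$
The outer supremum is over polynomials of degree $n$ as above. For $\nu=Q$, $Y$ is any real decision based on any collective POVM. For $\nu=H$, it is any real decision based on standard heterodyne of every copy.

Set $\kappa=0$ for $Q$ and $\kappa=1$ for $H$, and put
$$c=\eta a,\quad b=\|B_0\|,\quad s_0=c+b,\qquad \Gamma_\nu=\frac{(s_0+\kappa)(s_0+1)}{c^2},\qquad x_\nu=\frac{\Gamma_\nu n^2}{N}. \tag{1}$$
We treat both experiments together and drop the subscript $\nu$. Note that $\Gamma\ge1$, and that $R\le1$ by taking $Y=0$.

**Theorem 2.1 (Finite bounds).** *If $N\ge n$ and $m=\lfloor N/n\rfloor$, then*
$$R\le1-e^{-n\Gamma/m}. \tag{2}$$
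*For all integers $N,n,k\ge1$ and every real $0<y<n$,*
$$R\ge1-\frac4k-\exp\Big(\frac{y^2}{x(1-y^2/n^2)}-\frac{2y}{1+ky/n}\Big). \tag{3}$$

**Theorem 2.2 (Critical law; Schubr [10, Theorem 2.2]).** *For each degree $n$, choose arbitrary integers $d_n,N_n\ge1$ and known parameters $a_n>0$, $0<\eta_n\le1$, $B_{0,n}\succeq0$. In either experiment, as $n\to\infty$:*

1. *if $x_n\to\lambda\in[0,\infty)$, then $R_n\to1-e^{-\lambda}$;*
2. *if $x_n\to\infty$, then $R_n\to1$;*
3. *$R_n\to0$ if and only if $x_n\to0$.*

The proofs use three textbook facts.

- **(G1)** For $Z\sim\mathrm{CN}(0,A)$, Wick's formula reads $\mathbb E\prod_{r=1}^nZ_{i_r}\bar Z_{j_r}=\sum_{\pi\in S_n}\prod_{r=1}^nA_{i_rj_{\pi(r)}}$.
- **(G2)** The normally ordered moments of $\rho_B$ are the moments of $\mathrm{CN}(0,B)$. Its heterodyne record has law $\mathrm{CN}(0,B+I)$.
- **(G3)** In an orthonormal mode basis diagonalizing $B$, the state $\rho_B$ is a product. A mode with eigenvalue $s$ has state $\sum_{\ell\ge0}p_s(\ell)|\ell\rangle\langle\ell|$, where $p_s(\ell)=s^\ell/(1+s)^{\ell+1}$.

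By (G1) and the symmetry of the coefficients,
$$F_f(A)=v^*A^{\otimes n}v,\qquad v_{\mathbf i}=\sqrt{n!}\,\overline{f_{\mathbf i}}. \tag{4}$$

## 3 A product observable and its risk

### 3.1 Degree one

On one copy, let $z_1,\dots,z_d$ be the annihilators in case $Q$, and the coordinates of the heterodyne record in case $H$. The dagger denotes adjoint or complex conjugate, respectively. Put $D=B+\kappa I$. Then
$$\mathbb E\,z_j^\dagger z_i=D_{ij},\qquad \mathbb E\,z_j^\dagger z_i\,z_l^\dagger z_k=D_{ij}D_{kl}+(B+I)_{il}D_{kj}. \tag{5}$$
For $H$ this follows directly from (G1) and (G2). For $Q$, first substitute $z_iz_l^\dagger=z_l^\dagger z_i+\delta_{il}$. The same facts then give the fourth moment as $B_{ij}B_{kl}+B_{il}B_{kj}+\delta_{il}B_{kj}$.

Let $\widehat A_{ij}$ be the average of $\eta^{-1}\big(z_j^\dagger z_i-(B_0+\kappa I)_{ij}\big)$ over a batch of $m$ copies. By (5) and independence of the copies,
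$$\mathbb E\widehat A_{ij}=A_{ij},\qquad M_{(i,k),(j,l)}:=\mathbb E\,\widehat A_{ij}\widehat A_{kl}=A_{ij}A_{kl}+\frac{(B+I)_{il}D_{kj}}{m\eta^2}. \tag{6}$$

**Lemma 3.1.** *If $A\succeq aI$, then $M=(A\otimes A)^{1/2}K(A\otimes A)^{1/2}$ for a matrix $K$ with operator norm $\|K\|\le1+\Gamma/m$.*

*Proof.* Let $\Sigma$ be the swap on $\mathbb C^d\otimes\mathbb C^d$. Equation (6) says that
$$M=A\otimes A+\frac1{m\eta^2}\big((B+I)\otimes D\big)\Sigma .$$
Since $\Sigma$ commutes with $A\otimes A$, we obtain $K=I+m^{-1}(J_1\otimes J_\kappa)\Sigma$, where for $\epsilon\in\{0,1\}$
$$J_\epsilon=\eta^{-1}A^{-1/2}(B+\epsilon I)A^{-1/2}=I+\eta^{-1}A^{-1/2}(B_0+\epsilon I)A^{-1/2}.$$
Now $\|\Sigma\|=1$ and $\|J_\epsilon\|\le1+(b+\epsilon)/c=(s_0+\epsilon)/c$. Comparing with (1) gives the bound. ∎

### 3.2 One batch for each factor

*Proof of (2).* Form $\widehat A^{(1)},\dots,\widehat A^{(n)}$ from $n$ disjoint batches of $m$ copies, and set
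$$T=\sum_{\mathbf i,\mathbf j}\bar v_{\mathbf i}v_{\mathbf j}\prod_{r=1}^n\widehat A^{(r)}_{i_rj_r}.$$
This involves only known quantities. Entries from different batches commute and $(\widehat A_{ij})^\dagger=\widehat A_{ji}$, so $T^\dagger=T$.

In case $H$, therefore, $T$ is a real statistic. In case $Q$, it preserves total photon number and is Hermitian on each finite-dimensional number sector. We measure in an eigenbasis of these blocks and report the eigenvalue, whose first two moments are $\mathbb ET$ and $\mathbb ET^2$. All traces converge absolutely, because the operators involved are polynomially bounded in the photon number, which has all moments by (G3).

Expectations factor over batches, so (4) and (6) give $\mathbb ET=F:=F_f(A)$. Put $\phi=(A^{1/2})^{\otimes n}v$, so that $\|\phi\|^2=F$. The same factorization gives
$$\mathbb ET^2=\sum_{\mathbf i,\mathbf j,\mathbf k,\mathbf l}\bar v_{\mathbf i}\bar v_{\mathbf k}\,v_{\mathbf j}v_{\mathbf l}\prod_{r=1}^nM_{(i_r,k_r),(j_r,l_r)}=(v\otimes v)^*M^{\otimes n}(v\otimes v),$$
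where the $r$th factor $M$ acts on the $r$th slots of the two vectors $v$. By Lemma 3.1,
$$\mathbb ET^2=(\phi\otimes\phi)^*K^{\otimes n}(\phi\otimes\phi)\le(1+\Gamma/m)^nF^2. \tag{7}$$
Finally let $\gamma=e^{-n\Gamma/m}$, so that $\mathbb ET^2\le F^2/\gamma$. For every $f$ and every $A\succeq aI$, the decision $Y=\gamma T$ satisfies
$$\mathbb E(Y/F-1)^2\le\gamma-2\gamma+1=1-\gamma.\qquad∎$$

## 4 The lower bound along a chain

### 4.1 A telescoping inequality

**Lemma 4.1.** *Let $P_0,\dots,P_k$ be equivalent probability laws, and let $\theta_0,\dots,\theta_k>0$. Put $L_j=dP_{j+1}/dP_j$, and suppose that $(\theta_j/\theta_{j+1})^2\,\mathbb E_jL_j^2\le q$ for $0\le j<k$. Then every real random variable $Y$ satisfies*
$$\max_{0\le j\le k}\mathbb E_j(Y/\theta_j-1)^2\ge1-q-\frac4k .$$

*Proof.* Call the maximum $r$. We may assume $r\le1$, so that each $\mu_j=\mathbb E_jY/\theta_j$ lies in $[0,2]$. Since $\mathbb E_jYL_j=\mathbb E_{j+1}Y$,
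$$0\le\mathbb E_j\Big(\frac Y{\theta_j}-\frac{\theta_jL_j}{\theta_{j+1}}\Big)^2\le\mathbb E_j(Y/\theta_j)^2-2\mu_{j+1}+q. \tag{8}$$
Hence
$$r\ge\mathbb E_j(Y/\theta_j)^2-2\mu_j+1\ge1-q+2(\mu_{j+1}-\mu_j).$$
Average over $0\le j<k$ and use $\mu_k-\mu_0\ge-2$. ∎

### 4.2 One informative mode

*Proof of (3).* Choose a unit vector $u$ with $B_0u=bu$, and take
$$f(z)=(u^*z)^n,\qquad A_t=aI+a(t-1)uu^*,\qquad t\ge1 .$$
The target is $F_f(A_t)=n!\,a^nt^n$. Fix an orthonormal eigenbasis of $B_0$ containing $u$. In this basis the output covariance is diagonal, and its only entry depending on $t$ is $s=b+ct\ge s_0$, on the mode $u$. Fix any procedure, with decision $Y$.

In case $Q$, (G3) shows that the observed state can be prepared by drawing $N$ independent counts from $p_s$, placing the corresponding number states in the $u$-modes, and adding a fixed state on the other modes. Let $P^t$ be the joint law of these counts and $Y$. Whatever the POVM, the law of $Y$ given the counts does not depend on $t$. Likelihood ratios are therefore those of $p_s^{\otimes N}$.

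In case $H$, let $P^t$ be the joint law of the records and $Y$. By (G2), likelihood ratios are those of the $u$-coordinates, which are independent with density $g_s(\zeta)=e^{-|\zeta|^2/(1+s)}/(\pi(1+s))$.

A geometric series and a Gaussian integral give
$$\sum_{\ell\ge0}\frac{p_{s+\delta}(\ell)^2}{p_s(\ell)}=\frac{s(1+s)}{s(1+s+\delta)^2-(1+s)(s+\delta)^2},\qquad \int_{\mathbb C}\frac{g_{s+\delta}^2}{g_s}=\frac{(1+s)^2}{(1+s+\delta)(1+s-\delta)} .$$
With its own value of $\kappa$, each formula holds for $\delta>0$ with $\delta^2<(s+\kappa)(s+1)$, and each equals
$$\Big(1-\frac{\delta^2}{(s+\kappa)(s+1)}\Big)^{-1}. \tag{9}$$

Now put $h=y/n<1$ and $t_j=1+jh$. We apply Lemma 4.1 to $P_j=P^{t_j}$ and $\theta_j=n!\,a^nt_j^n$. At each step $\delta=ch$ and $(s+\kappa)(s+1)\ge c^2\Gamma$. Using (9), the inequality $(1-w)^{-1}\le e^{w/(1-w)}$ for $0\le w<1$, and $\Gamma\ge1$, we get
$$\mathbb E_jL_j^2\le\Big(1-\frac{h^2}{\Gamma}\Big)^{-N}\le\exp\frac{Nh^2}{\Gamma(1-h^2)}=\exp\frac{y^2}{x(1-y^2/n^2)} .$$
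Also, for $j<k$,
$$\Big(\frac{\theta_j}{\theta_{j+1}}\Big)^2=\Big(1-\frac h{t_{j+1}}\Big)^{2n}\le\exp\Big(-\frac{2y}{1+ky/n}\Big).$$
Taking $q$ to be the product of these two bounds proves (3). ∎

## 5 Critical law, collapse and consistency

*Proof of Theorem 2.2.* Suppose $x_n\to\lambda\in[0,\infty]$, and read $e^{-\infty}$ and $1/\infty$ as $0$.

If $\lambda<\infty$, then $N_n/n=\Gamma_nn/x_n\ge n/x_n\to\infty$. With $m_n=\lfloor N_n/n\rfloor$, it follows that $n\Gamma_n/m_n=x_n(N_n/n)/m_n\to\lambda$. Thus (2) gives
$$\limsup R_n\le1-e^{-\lambda}.$$
For $\lambda=\infty$ this holds because $R_n\le1$.

The matching lower bound is trivial for $\lambda=0$. For $\lambda>0$, hold $k$ and $y>0$ fixed in (3), let $n\to\infty$, and then let $k\to\infty$. This gives
$$\liminf R_n\ge1-\exp(y^2/\lambda-2y).$$
Take $y=\lambda$ if $\lambda$ is finite, and let $y\to\infty$ otherwise. This proves assertions 1 and 2.

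The same argument applies along any subsequence of degrees. If $x_n\not\to0$, some subsequence tends to a limit $\lambda\in(0,\infty]$, and along it $R_n\to1-e^{-\lambda}>0$. Together with the case $\lambda=0$, this proves assertion 3. ∎

## 6 Uniform rate and worked examples

**Corollary 6.1.** *In either experiment, for all $n,N,d\ge1$ and all parameters allowed in Section 2,*
$$-\frac{22}{\sqrt n}\le R-(1-e^{-x})\le\frac2n .$$

*Proof.* If $x>n$, the upper bound follows from $R\le1$. If $x\le n$, then $N/n\ge n/x\ge1$, so $m\ge n/(2x)$ and $n\Gamma/m\le x(1+1/m)\le x+2x^2/n$. By (2), $R-(1-e^{-x})\le2x^2e^{-x}/n\le2/n$.

For the lower bound take $k=\lceil\sqrt n\,\rceil$, $y=\min(x,\sqrt n/12)$ and $h=y/n\le1/12$. The exponent in (3) is at most
$$y(1+h)-2y(1-kh)\le-y(1-3kh),\qquad\text{where }3kh\le6y/\sqrt n\le\tfrac12 .$$
By the mean value theorem, its exponential is at most $e^{-y}+6y^2e^{-y/2}/\sqrt n\le e^{-y}+13/\sqrt n$. It remains to add $e^{-y}\le e^{-x}+e^{-\sqrt n/12}\le e^{-x}+5/\sqrt n$ and $4/k\le4/\sqrt n$. ∎

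### 6.1 Scalar check of the norm bound

For $d=1$ and $A=a$, the matrix $K$ is the number $1+\Gamma/m$, so (7) is an equality. With $\eta=1$ and $a=b=1/2$, the relative second moments are $(1+8/m)^n$ for $Q$ and $(1+16/m)^n$ for $H$. At $n=1$ these give the relative variances $8/N$ and $16/N$ found in [10, Section 6.1].

### 6.2 Gaussian check of the chain

Let $X$ be real normal with mean $\tau$ and variance $\lambda$, and let the target be $e^\tau$. On the chain $\tau_j=j\lambda$ we have $L_j=e^{X-\tau_j-\lambda/2}$ and $q=e^{-\lambda}$. The single decision $Y=e^{X-3\lambda/2}$ makes every square in (8) vanish and has constant risk $1-e^{-\lambda}$. In this model Lemma 4.1 loses only its endpoint term $4/k$.
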